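# Fundamental Limits of Estimating Causal Entropy and Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal entropy and causal information gain measure how much uncertainty about an outcome is left, or removed, by intervening. We determine how accurately they can be learned from observational data. Suppose there are $n$ records, $k$ outcome values and $d$ confounder values, with $k,d\le n\log n$. Under overlap, the minimax error for either quantity is of order
$$\frac{k}{n\log n}+\delta\log\frac k\delta+\frac{\log k}{\sqrt n},\qquad \delta=\frac d{n\log n}.$$
This can be of larger order than the rates for Shannon entropy and for the average causal effect combined. We also find the minimax rate for information flow, which is strictly easier to learn. The upper bounds extend to every identifiable effect in every causal graph, under an overlap condition on the identification formula. They rest on a general theorem: every functional built from smooth maps and nested conditional expectations on $d$-valued variables can be estimated with error $O(d/(n\log n)+1/\sqrt n)$, even when most of the conditioning values are never observed.

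## 1. Introduction

The entropies used in machine learning are usually estimated from data. Decision trees compare estimated information gains (Quinlan, 1986), and the information bottleneck trades off two mutual informations (Tishby et al., 2000). The statistical cost of these estimates is well understood. The entropy of a $k$-valued variable can be learned from order $k/\log k$ records, too few to learn its distribution (Valiant and Valiant, 2011).

Under confounding, such quantities say little about what an intervention would achieve. This led Simoes et al. (2023) to introduce causal entropy and causal information gain. Simoes et al. (2024a) developed their calculus, and Simoes et al. (2024b) used them for representation learning. The second of these papers leaves open the design of estimators and their rates of convergence. It also asks how causal information gain relates to the information flow of Ay and Polani (2008).

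The standard theory of large alphabets does not answer these questions, because it treats sums with one term per symbol. Causal entropy is nested. Each probability inside the logarithm is itself a sum of ratios over confounder values, and hidden variables add further layers. With few records, most terms in every layer may be unobserved.

Our contributions are the following.

- We determine the minimax rates of causal entropy, causal information gain and information flow under covariate adjustment. We also determine the rate of causal entropy under front-door identification.
- We separate causal control from causal strength. When $k=d$, consistent estimation of causal information gain requires $n\gg k$, whereas $n\gg k/\log k$ suffices for information flow.
- We prove the same upper bound for conditional causal entropies in arbitrary graphs. To do so, we show that the gain from $n$ to $n\log n$ records survives any fixed depth of nesting.

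Section 2 fixes the setting. Section 3 states the minimax rates, and Section 4 the general upper bounds and the method. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the appendices.

## 2. Formal Setting

We observe $n\ge3$ independent *records* from an unknown distribution $p$ on a finite set $\Omega$. Functions on $\Omega$ are considered only on the support of $p$, and $\|h\|_r$ is the $L^r(p)$ norm. Logarithms are natural. Estimators may be randomized, and *error* means root mean squared error. Throughout,
$$\delta:=\min\{1,\ d/(n\log n)\}.$$

### 2.1 Causal Entropy, Causal Information Gain and Information Flow

Let $X$ and $Y$ be variables of a structural causal model (SCM). An intervention protocol is an independent variable $X'$ with a known law $\rho$ on the range $R_X$. Causal entropy, causal information gain and information flow are
$$H_c:=\sum_x\rho(x)\,H(Y\mid do(X=x)),\qquad I_c:=H(Y)-H_c,\qquad I_f:=H(Y\mid do(X=X'))-H_c .$$
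Ay and Polani (2008) use the observational law of $X$ in place of $\rho$. We use one protocol for all three quantities.

Simoes et al. (2024a) showed that causal entropy is a conditional entropy after the stochastic intervention. Hence
$$H_c=H(Y\mid X,do(X=X')),\qquad I_f=H(X')-H(X\mid Y,do(X=X')).\tag{1}$$
Their conditional causal entropy given $Z$ likewise equals $H(Y\mid Z,X,do(X=X'))$. Their conditional causal information gain and post-intervention mutual information are differences of conditional entropies. We therefore aim to estimate an arbitrary conditional entropy after an intervention.

### 2.2 Identification Weights and Overlap

A *statistic* is a known map $S$ on $\Omega$, and its level sets are its *cells*. We write $p_S(v)$ for the probability of the cell that contains $v$.

**Definition 1 (Formula).** A *formula* is a function on $\Omega$ built from cell probabilities $p_S$ and propensities $p(\mathcal E\mid S)$ of known events $\mathcal E$. The allowed operations are products, quotients and conditional expectations $G\mapsto\mathbb E_p[G\mid S]$. Its *length* is its number of leaves and operations. Its *width* is the largest number of values of a statistic in it.

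**Definition 2 (Weight and Overlap).** A *weight* is a function $w=\kappa G$ with $\mathbb E_pw=1$, where $\kappa\ge0$ is known and $G$ is a formula. It has *$\epsilon$-overlap* at $p$ if:

1. $\epsilon\le w\le1/\epsilon$ wherever $\kappa>0$;
2. every propensity leaf is at least $\epsilon$;
3. in every subformula $\mathbb E_p[G'\mid S]$, the function $G'$ varies by a factor of at most $1/\epsilon$ within each cell of $S$.

No lower bound on cell probabilities is required. We use weights for which the distribution $wp$ gives the variables of interest their post-intervention law.

**Example 3.** The following weights restate standard identification results (Pearl, 2009).

(a) If $Z$ is a valid adjustment set, take $w=\rho(X)\,p_Z/p_{(X,Z)}$.

(b) For treatments $X=(X_1,\dots,X_r)$ whose parents are all observed, take $w=\rho(X)\prod_i p_{\mathrm{PA}_i}/p_{(X_i,\mathrm{PA}_i)}$.

(c) In the front-door graph with mediator $Z$, append a simulated $X'$ to each record. The weight
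$$w=\frac{p(X=X'\mid X',Z)}{p(X=X'\mid X')}\cdot\frac{p_X\,p_Z}{p_{(X,Z)}}$$
gives $(X',Y)$ the post-intervention law of $(X,Y)$.

For a fixed protocol, overlap in these cases follows from the usual lower bound on $p(x\mid z)$ or $p(x_i\mid \mathrm{pa}_i)$.

**Proposition 4 (Every Identifiable Effect Has a Weight).** Fix an acyclic causal graph, possibly with hidden variables, in which $p(y\mid do(x))$ is identifiable. There is a formula $G$ such that $w=\rho(X)G$ gives $(X,Y)$ its post-intervention law in every SCM with this graph and $p>0$. Its length depends only on the graph, and its width is at most $|\Omega|$.

Suppose also that $p$ is within a factor $\Lambda$ of the product of its marginals, and that $\rho$ is within a factor $\Lambda$ of the law of $X$ wherever $\rho>0$. Then $w$ has $\epsilon$-overlap, with $\epsilon$ depending only on the graph and $\Lambda$.

Thus overlap can hold in every such graph with arbitrarily large alphabets. Example 3 shows that it often holds under much weaker conditions.

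## 3. Minimax Rates

Fix the number $m\ge2$ of treatment values, a protocol $\rho$, and $0<\epsilon<1/m$. Let $\mathcal B(k,d)$ be the class of SCMs with edges $Z\to X$, $Z\to Y$ and $X\to Y$ such that $|R_Y|\le k$, $|R_Z|\le d$ and $p(x\mid z)\ge\epsilon$ for all $x,z$. For a quantity $\Psi$, put
$$\mathcal R(\Psi):=\inf_{\hat\Psi}\ \sup_{\mathcal B(k,d)}\big(\mathbb E(\hat\Psi-\Psi)^2\big)^{1/2}.$$

**Theorem 5 (Minimax Rates).** For $2\le k\le n\log n$ and $1\le d\le n\log n$,
$$\mathcal R(H_c)\asymp\mathcal R(I_c)\asymp\frac k{n\log n}+\delta\log\frac k\delta+\frac{\log k}{\sqrt n}.\tag{2}$$
If $\rho$ is not a point mass, then
$$\mathcal R(I_f)\asymp\frac k{n\log n}+\delta\log\frac2\delta+\frac1{\sqrt n}.\tag{3}$$
The constants depend only on $m$, $\rho$ and $\epsilon$. The upper bounds hold in every SCM in which $Z$ is a valid adjustment set and $p(x\mid z)\ge\epsilon$.

Since $\mathcal R$ is monotone in $k$ and $d$, the theorem gives the exact conditions for consistency.

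**Corollary 6 (Thresholds for Consistency).** Uniformly consistent estimators of $H_c$ or $I_c$ exist if and only if $k+d\log k=o(n\log n)$. When $\rho$ is not a point mass, they exist for $I_f$ if and only if $k+d=o(n\log n)$.

**Example 7.** Let $k=d=\lfloor n\sqrt{\log n}\rfloor$. The entropy $H(Y)$, the information flow and the average causal effect on any known bounded score of $Y$ can all be estimated with error $O(1/\sqrt{\log n})$. Every estimator of causal information gain has worst-case error at least of order $\sqrt{\log n}$.

The middle term of (2) matters for binary outcomes too. If $k=2$ and $d=\lfloor n^{3/4}\rfloor$, the average causal effect can be estimated with error $O(n^{-1/4}/\log n)$. The optimal error for causal entropy is of order $n^{-1/4}$.

**Remark 8 (Intuition for the Middle Term).** Confounder values of total mass about $\delta$ can be too rare to adjust for. If certain outcomes occur only there, each may have probability about $\delta/k$. Misjudging their total mass by a constant factor then changes the entropy by about $\delta\log(k/\delta)$. In information flow the $\log k$ cancels.

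**Proposition 9 (The Front-Door Rate).** Let $m=2$, and replace the graph in $\mathcal B(k,d)$ by $X\to Z\to Y$ with a hidden common cause of $X$ and $Y$. For $k,d$ as in Theorem 5, the minimax error for $H_c$ is again of the order (2).

## 4. Estimation in Arbitrary Causal Graphs

### 4.1 General Upper Bounds

**Theorem 10 (Post-Intervention Conditional Entropies).** Let $w$ be a weight of width at most $d$. Let $A$ and $B$ be statistics with at most $a\ge2$ and $b$ values. There is an estimator of the conditional entropy $H_{wp}(A\mid B)$ whose error is
$$O\Big(\frac{ab}{n\log n}+\delta\log\frac a\delta+\frac{\log a}{\sqrt n}\Big)$$
at every $p$ at which $w$ has $\epsilon$-overlap. The constant depends only on $\epsilon$ and the length of the formula.

This covers every quantity listed in Section 2.1. The method also applies beyond entropies.

**Theorem 11 (Nested Functionals).** Start from known functions bounded by $1$ and from weights of width at most $d$ with $\epsilon$-overlap. Build $g$ from them by a fixed finite sequence of sums, products, compositions with $C^\infty$ functions, and conditional expectations given statistics with at most $d$ values. Then $\mathbb E_pg$ can be estimated with error
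$$O\Big(\frac d{n\log n}+\frac1{\sqrt n}\Big).$$
The constant depends only on the sequence of operations, the smooth functions, the lengths of the weights and $\epsilon$. It does not depend on $\Omega$ or on the statistics.

Taking $g=w\mathbf 1_{\{Y\in\mathcal E\}}$ gives this rate for every identifiable causal effect whose weight has overlap.

### 4.2 Probes and Their Simulation

Imagine an unlimited stream of records arriving at unit rate. Waiting for the next record in a cell $C$ yields a record and a waiting time with joint law
$$K_C:=p(\cdot\mid C)\otimes\mathrm{Exp}(p(C)),$$
where $\mathrm{Exp}(r)$ has rate $r$. We first express our targets through a few such waits, and then simulate the waits from a finite sample.

**Definition 12 (Probe).** A *probe* with $J$ steps starts from a record $V_0$. Step $j$ has a prescribed statistic and a prescribed index $j^-<j$. It takes the cell $C_j$ of that statistic containing $V_{j^-}$, and draws $(V_j,T_j)\sim K_{C_j}$. The probe returns a prescribed measurable function $f$ of all its records and times.

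A function $g$ on $\Omega$, depending on $p$, is *$d$-probeable* over a class of distributions if $g(v)=\mathbb E[f\mid V_0=v]$ throughout the class for some random probe with these properties:

- its law does not depend on $p$, and its statistics have at most $d$ values;
- $|f|\le f_*$ for all inputs, and all moments of $J$ are finite.

We call $f_*$ and the moments of $J$ the *constants* of the probe.

**Proposition 13 (Closure).** Known bounded functions are $d$-probeable. So are weights of width at most $d$, over the class where they have $\epsilon$-overlap. The property is preserved by sums, products and conditional expectations given statistics with at most $d$ values. It is preserved by $g\mapsto\phi(g)$ if $\phi$ is smooth near a known compact interval containing the range of $g$. The resulting constants depend only on the input constants, $\phi$ and its interval, the length of the weight, and $\epsilon$.

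A *stream of duration $t$* is a unit-rate Poisson process on $[0,t]$ whose points carry independent records.

**Proposition 14 (Simulation).** Let $g$ be $d$-probeable. From a stream of duration $n/8$ one can construct a random signed measure $\hat q$ on $\Omega$ with the following properties.

(a) $\mathbb E\hat q=\bar g\,p$, where $|\bar g|\le f_*$ and $\|\bar g-g\|_1\lesssim d/(n\log n)$.

(b) For every function $h$, the integral $\hat q(h)$ satisfies $\operatorname{Var}\hat q(h)\lesssim\|h\|_4^2\,\big(n^{-1}+n^{-1/3}d^2/n^2\big)$.

The implied constants depend only on the constants of the probe.

When a requested cell is slow to appear, the simulation replaces the wait by a signed measure. The expectation of this measure is nonnegative and has mass at most one. As a result, the biases of successive steps add and are never amplified.

## 5. Related Work

Simoes et al. (2024a) proved the identity for $H_c$ in (1) and suggested a plug-in estimator, without a rate. For Shannon entropy, Wu and Yang (2016) and Jiao et al. (2015) found the minimax error $k/(n\log k)+\log k/\sqrt n$, valid for $n\gtrsim k/\log k$. A logarithmic gain is also known for divergences (Han et al., 2016) and for general additive properties (Hao and Orlitsky, 2019). These functionals all have one term per symbol.

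The closest causal results concern the average effect of a binary treatment on a binary outcome under adjustment. Zeng et al. (2024) proved a lower bound of order $d/(n\log n)+1/\sqrt n$. Tan and Syrgkanis (2026) matched it for fixed overlap, by polynomial approximation within each stratum. That functional is again a sum of separate terms, and their rate is a special case of Theorem 11. The bound of Zeng et al. shows that Theorem 11 cannot be improved in general.

Bhattacharyya et al. (2021) learn whole interventional distributions in total variation, with sample sizes polynomial in the sizes of the relevant tables. Kennedy et al. (2021) estimate functionals of counterfactual densities assuming consistent nuisance estimators. Such estimators need not exist when $d\gg n$.

Our proofs borrow several ideas. Extrapolating to unseen symbols with signed or Chebyshev weights appears in Orlitsky et al. (2016) and Wu and Yang (2019). Probes are related to conditional sampling oracles (Canonne et al., 2015), and waiting times were linked to entropy by Wyner and Ziv (1989). Proposition 13 is in the spirit of Bernoulli factories (Nacu and Peres, 2005) and uses the Poisson product estimator (see Beskos et al., 2006). The lower bounds use moment matching and a change of measure, following Wu and Yang (2016) and Zeng et al. (2024). The new ingredient is a simulation of one wait that can be composed while keeping the optimal bias and variance.

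## 6. Discussion and Conclusion

Theorem 5 gives the number of records needed to measure causal control under covariate adjustment. It also shows that causal information gain and information flow, which differ only in their baseline entropy, have different sample complexities. Theorems 10 and 11 supply estimators for arbitrary identification formulas.

Three limitations remain. First, we have not determined the optimal dependence on $\epsilon$, on the number of treatment values or on the length of the formula. Second, our lower bounds cover adjustment and the front door. Other graphs may allow faster rates, and for them Definition 2 can be stronger than necessary. Third, the estimators are designed to attain the rates, and we have not optimized their running time or constants.

## Appendix A. Proofs for Results on Weights and Probes

**Proof of Proposition 4.** We use the completeness of the identification algorithm (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Let $V$ be the set of observed variables. For $p>0$, an identifiable effect equals
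$$F=\sum_{v_{D\setminus Y}}\prod_j\mathsf Q[D_j],$$
where the $D_j$ partition a set $D\supseteq Y$ disjoint from $X$. The functions $\mathsf Q[D_j]$ on $\Omega$ are obtained from $\mathsf Q[V]=p$ by a sequence of steps fixed by the graph. Each step has one of the forms
$$\mathsf Q[T']=\sum_{v_{T\setminus T'}}\mathsf Q[T],\qquad \mathsf Q[T']=\prod_{i\in T'}\frac{\mathsf Q[T_{\le i}]}{\mathsf Q[T_{<i}]},$$
where $T'\subseteq T$, and $T_{\le i},T_{<i}$ are initial segments of $T$ in a topological order.

Rewrite every sum as
$$\sum_{v_U}G'=\mathbb E_p\big[G'\,p_{V\setminus U}/p_V\ \big|\ V\setminus U\big].$$
Then $G=F/p_{(X,Y)}$ is the required formula.

Under the additional hypothesis, induction gives $\mathsf Q[T]\asymp\prod_{i\in T}p(v_i)$, and hence $\prod_j\mathsf Q[D_j]\asymp\prod_{i\in D}p(v_i)$. Each integrand is therefore comparable to a product of marginals of variables outside $U$. Such a product is constant on the conditioning cells. Finally, $w\asymp\rho(x)/p(x)\asymp1$ wherever $\rho>0$. ∎

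**Proof of Proposition 13.** Known functions need no steps. For sums and products, run two probes independently from $V_0$. For $\mathbb E_p[g\mid S]$, take one step with statistic $S$ and run the probe for $g$ from $V_1$.

*A Fourier device.* Let $x$ be a real target. Suppose that for each $\xi\in\mathbb R$ we can produce a complex output with mean $e^{i\xi x}$. Suppose its modulus is bounded uniformly in $\xi$, and each moment of its number of steps grows polynomially in $\xi$. Write $\phi\in C_c^\infty(\mathbb R)$ as $\phi(x)=\int\hat\phi(\xi)e^{i\xi x}d\xi$. Draw $\xi$ with density proportional to $|\hat\phi|$, multiply the output by $(\int|\hat\phi|)\,\hat\phi(\xi)/|\hat\phi(\xi)|$, and take the real part. The result is bounded and has mean $\phi(x)$. Its number of steps has all moments, because $\hat\phi$ decays faster than any power.

*Smooth maps.* By a cutoff we may assume $\phi\in C_c^\infty(\mathbb R)$. Put $\lambda=1+\xi^2f_*^2$ and draw $N\sim\mathrm{Poi}(\lambda+1)$. Run $N$ independent probes for $g$, with outputs $f_1,\dots,f_N$. Then
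$$e\prod_{l=1}^N\frac{\lambda+i\xi f_l}{\lambda+1}$$
has modulus at most $e$ and mean $e^{i\xi g(v)}$. Apply the Fourier device.

*Products of cell probabilities.* Let $C_1,\dots,C_r$ be cells of prescribed statistics at records already drawn. Let $z>0$ be a known function of those records, and let $\sigma_l\in\{\pm1\}$. Suppose that
$$\Pi=z\prod_l p(C_l)^{\sigma_l}\quad\text{lies in a known compact subinterval of }(0,\infty).\tag{4}$$
We produce a bounded output with conditional mean $\Pi$. Take $s=\lceil1+\xi^2\rceil$ steps in $C_l$, and let $\Theta_l$ be the sum of their waiting times. This sum has a gamma law, so
$$\mathbb E\,\Theta_l^{-i\sigma_l\xi}=p(C_l)^{i\sigma_l\xi}\,\frac{\Gamma(s-i\sigma_l\xi)}{\Gamma(s)},\qquad \Big|\frac{\Gamma(s\pm i\xi)}{\Gamma(s)}\Big|^2=\prod_{j\ge0}\Big(1+\frac{\xi^2}{(s+j)^2}\Big)^{-1}\ge e^{-2}.$$
Divide $z^{i\xi}\prod_l\Theta_l^{-i\sigma_l\xi}$ by the $r$ gamma ratios. The result has modulus at most $e^r$ and mean $e^{i\xi\log\Pi}$. Apply the Fourier device with $\phi=\exp$ on the range of $\log\Pi$.

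*Weights.* We show by induction that each subformula equals $\Pi u$. Here $\Pi$ is a product of boundedly many factors $p_S^{\pm1}$, and $u$ is $d$-probeable and lies between two positive constants.

For a cell probability take $u=1$, and for a propensity take $\Pi=1$. Products and quotients follow from the rules above. If $G'=\Pi u$, then
$$\mathbb E_p[G'\mid S](v)=\Pi(v)\ \mathbb E\Big[u(V_1)\frac{\Pi(V_1)}{\Pi(v)}\Big],$$
where $V_1$ is drawn from the $S$-cell of $v$. By condition 3 of Definition 2 and the bounds on $u$, the ratio $\Pi(V_1)/\Pi(v)$ satisfies (4). Given $V_1$, multiply an output for this ratio by an independent output for $u(V_1)$. So the last expectation is probeable and lies between positive constants, which completes the induction.

Finally, $w=(\kappa\Pi)u$. Where $\kappa>0$, the factor $\kappa\Pi$ satisfies (4) by condition 1. Where $\kappa=0$, return zero. ∎

## Appendix B. Simulating Probes from a Finite Sample

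For a signed measure $\mu$, write $|\mu|$ for its variation and $\|\mu\|$ for the total mass of $|\mu|$.

**Lemma 15 (Two Polynomials).** Let $L\ge1$ be an integer and $\tau>0$. There are polynomials $Q(u)=\sum_{l=0}^LQ_lu^l$ and $P(u)=\sum_{l=0}^LP_lu^l$, with real $Q_l$ and signed measures $P_l$ on $(0,\infty)$, such that:

(a) $Q(1)=1$ and $0\le Q(u)\le\min\{1,\ 1/(L^2(1-u))\}$ on $[0,1]$;

(b) $P(u)$ is a probability measure for $u\in[0,1]$, and $\|P(e^{-\lambda/L})-\mathrm{Exp}(\lambda/\tau)\|\lesssim1/(L\lambda)$ for $0<\lambda\le L/2$;

(c) $\sum_l|Q_l|\le e^{3L}$ and $\sum_l\|P_l\|\le e^{3L}$.

**Proof.** Write $u=\cos^2\theta$. For (a), take the Fejér polynomial
$$Q(u)=\Big(\frac{\sin((L+1)\theta)}{(L+1)\sin\theta}\Big)^2.$$

For (b), let $\mu_\theta=\mathrm{Exp}(-(L/\tau)\log\cos^2\theta)$. This family is defined for almost all $\theta$, and is even and $\pi$-periodic. Let $\mathcal J$ be the Jackson density on $[-\pi/2,\pi/2]$, proportional to $(\sin(rs)/\sin s)^4$ with $r=\lfloor L/2\rfloor+1$. It is a cosine polynomial in $2s$ of degree at most $L$, and its second moment is $O(L^{-2})$. Hence
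$$P(\cos^2\theta):=\int\mathcal J(s)\,\mu_{\theta+s}\,ds$$
defines a polynomial of degree at most $L$ whose values are probability measures.

Let $u=e^{-\lambda/L}$ with $\lambda\le L/2$. We may take $\theta\in(0,\pi/4)$. Then $\mu_\theta=\mathrm{Exp}(\lambda/\tau)$ and $\theta^2\ge1-u\ge\lambda/(2L)$.

As a function of its log-rate, the exponential density has bounded first and second derivatives in $L^1$. The log-rate of $\mu_t$ differs from $2\log t+\log(L/\tau)$ by a fixed smooth function on $[0,3\pi/8]$. Thus $\|\partial_t^2\mu_t\|\lesssim t^{-2}$ there. It follows that
$$\|\mu_{\theta+s}+\mu_{\theta-s}-2\mu_\theta\|\lesssim s^2/\theta^2,$$
by Taylor's theorem if $|s|\le\theta/2$ and trivially otherwise. Integrating against $\mathcal J$ proves (b).

For (c), expand either polynomial in the Chebyshev polynomials $T_j(2u-1)$. The coefficients have norm at most $2$, since the polynomial has norm at most $1$ on $[0,1]$. The absolute monomial coefficients of $T_j(2u-1)$ sum to $|T_j(-3)|\le6^j$. Finally, $2\sum_{j\le L}6^j\le e^{3L}$. ∎

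### Simulating one step

Fix an integer $L\ge0$ and a stream of duration $3\tau$. For a cell $C$, write $p^C=p(\cdot\mid C)$ and $\lambda=\tau p(C)$. Let $N$ count the records in $C$ during $[0,\tau]$. Let $U_N$ be the law of the minimum of $N$ uniform points in $[0,\tau]$, with $U_0=0$. Define a signed measure $\hat K_C$ on pairs (record, time) as follows.

- If $N\ge1$, it is the empirical law of these $N$ records, times $U_N$.
- If $N=0$ and $L=0$, it is zero.
- If $N=0$ and $L\ge1$, let $I_l$ and $I'_l$ indicate that $C$ receives no record during $(\tau,\tau+l\tau/L]$ and $(2\tau,2\tau+l\tau/L]$, respectively. Let $V^*$ be the first record in $C$ during $(\tau,2\tau]$. Put
$$\hat K_C=\Big(1-\sum_lQ_lI_l\Big)\ \mathrm{Dirac}(V^*)\otimes\mathrm{shift}_\tau\Big(\sum_lP_lI'_l\Big),$$
where $\mathrm{shift}_\tau$ adds $\tau$ to the time. If there is no $V^*$, the prefactor is $1-Q(1)=0$ and the measure is zero.

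The construction does not use $p$, and disjoint cells have independent measures. Also $\|\hat K_C\|\le W:=e^{7L}$. For equal or disjoint cells $C,C'$, put
$$\bar K_C=\mathbb E\hat K_C,\qquad M_{C,C'}=\mathbb E[\hat K_C\otimes\hat K_{C'}],\qquad\Delta_C=M_{C,C}-\bar K_C\otimes\bar K_C.$$
Call a signed measure $\mu$ on quadruples $(v,t,v',t')$ *$c$-tame* if the $v$-marginal of $|\mu|$ is at most

- $cW^2p^C$ without restriction,
- $c\,p^C$ after restriction to $\{t,t'\le\tau\}$,
- $cW^2e^{-\lambda/2}p^C$ after restriction to $\{t>\tau\}$.

**Lemma 16 (One Step).**

(a) $\bar K_C$ is nonnegative. Its record marginal is at most $p^C$, and at most $e^{-\lambda}p^C$ on $\{t>\tau\}$. Moreover, $\|\bar K_C-K_C\|\lesssim1/((L+1)\lambda)$.

(b) $M_{C,C'}$ is $1$-tame, and $\Delta_C$ is $(15/\lambda)$-tame.

**Proof.** Given their arrival times, the records in $C$ are independent with law $p^C$. Given $N\ge1$, the first arrival time has law $U_N$. So $\bar K_C=K_C$ on $\{t\le\tau\}$. On $\{t>\tau\}$, with $L\ge1$ and $u=e^{-\lambda/L}$,
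$$K_C=e^{-\lambda}p^C\otimes\mathrm{shift}_\tau\mathrm{Exp}(\lambda/\tau),\qquad\bar K_C=e^{-\lambda}(1-Q(u))\,p^C\otimes\mathrm{shift}_\tau P(u).$$
For $L=0$ the second measure is zero. This gives the sign and the marginal bounds. The distance bound follows from Lemma 15 if $\lambda\le L/2$. Otherwise the distance is at most $2e^{-\lambda}\lesssim1/((L+1)\lambda)$. This proves (a).

For (b), use $|M_{C,C'}|\le\mathbb E[|\hat K_C|\otimes|\hat K_{C'}|]$ and condition on the arrival times in both cells. These determine both norms, and the record marginal of $|\hat K_C|$ has conditional mean $\|\hat K_C\|p^C$. Mass on $\{t,t'\le\tau\}$ arises only when both norms equal $1$. Mass on $\{t>\tau\}$ arises only when $N=0$, which has probability $e^{-\lambda}$. Thus $M_{C,C'}$ is $1$-tame.

Let $N'$ be an independent copy of $N$, and let $p^C_{\rm diag}$ be the law of $(V,V)$ for $V\sim p^C$. On $\{t,t'\le\tau\}$, listing records before times,
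$$\Delta_C=(p^C)^{\otimes2}\otimes\tfrac12\mathbb E\big[(U_N-U_{N'})^{\otimes2}\big]+\big(p^C_{\rm diag}-(p^C)^{\otimes2}\big)\otimes\mathbb E\big[U_N^{\otimes2}/N;\,N\ge1\big].$$
Coupling the two minima gives $\|U_N-U_{N'}\|\le4|N-N'|/(N+N')$ when $N+N'\ge1$. We also have $\mathbb E[(N-N')^2\mid N+N']=N+N'$ and $\mathbb E[1/N;N\ge1]\le2/\lambda$. The two terms therefore contribute at most $(8/\lambda)p^C$ and $(4/\lambda)p^C$ to the marginal.

Outside $\{t,t'\le\tau\}$, bound $M_{C,C}$ and $\bar K_C\otimes\bar K_C$ separately. They contribute at most $(W^2+2)e^{-\lambda}p^C\le(3/\lambda)W^2e^{-\lambda/2}p^C$. ∎

### Composing the steps

**Proof of Proposition 14.** First fix a nonrandom probe with $J$ steps. Add a step $0$ with $C_0=\Omega$, which draws $V_0\sim p$. Let $\mathbb P$ be the law of $(V_0,\dots,V_J)$ under the true kernels. Resampling within a cell preserves $p$, so every $V_j$ has law $p$. Hence
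$$\mathbb P(C_j=C)=p(C)\quad\text{for every cell }C\text{ of the }j\text{th statistic}.\tag{5}$$
Put
$$\tau=\frac n{24(J+1)},\qquad L=\Big\lfloor\frac{\log n}{280(J+1)}\Big\rfloor,$$
so that $W^{2(J+1)}\le n^{1/20}$. Split the stream into $J+1$ independent pieces of duration $3\tau$, and build the kernels $\hat K^{(j)}$ from piece $j$. Define
$$\hat q(h)=\int h(v_0)\,f\ \prod_{j=0}^J\hat K^{(j)}_{C_j}(dv_j,dt_j).$$

*Bias.* By independence, taking expectations replaces each $\hat K^{(j)}$ by $\bar K$. Lemma 16(a) gives $|\bar g|\le f_*$. Now replace $\bar K$ by $K$ one step at a time, starting at step $0$. By (5) and Lemma 16(a),
$$\|\bar g-g\|_1\lesssim\sum_{j=0}^J\sum_C\frac{p(C)}{(L+1)\tau p(C)}\lesssim\frac{(J+1)^3d}{n\log n}.$$

*Variance.* The second moment of $\hat q(h)$ is an integral over pairs of paths, with kernel $M_{C_j,C'_j}$ at step $j$. The squared mean is the same integral with kernels $\bar K_{C_j}\otimes\bar K_{C'_j}$. The two kernels agree unless $C_j=C'_j$. Telescoping gives
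$$\operatorname{Var}\hat q(h)\le f_*^2\sum_{j=0}^J\int|h(v_0)h(v'_0)|\,d\nu_j.$$
Here the positive measure $\nu_j$ uses $\bar K_{C_i}\otimes\bar K_{C'_i}$ at steps $i<j$, then $\mathbf 1\{C_j=C'_j\}|\Delta_{C_j}|$ at step $j$, and $|M_{C_i,C'_i}|$ at steps $i>j$. It is symmetric in the two paths.

Let $\mathcal G$ be the event that all times in both paths are at most $\tau$. We claim that under $\nu_j$ the marginal of $(v_0,\dots,v_J)$ is at most

- $(15/\tau)\,n^{1/20}\,\mathbb P$ without restriction,
- $(15/\tau)\,\mathbb P$ after restriction to $\mathcal G$,
- $(15/\tau)\,n^{1/20}e^{-\tau p(C_i)/2}\,\mathbb P$ after restriction to $\{t_i>\tau\}$.

To prove this, fix $v_0,\dots,v_J$. Integrate out the other coordinates of steps $J,J-1,\dots,j$ using Lemma 16(b). The resulting bound depends on the second path only through the factor $15\cdot\mathbf 1\{C_j=C'_j\}/(\tau p(C_j))$. Before step $j$, the measure is a product over the two paths. By Lemma 16(a) and (5), the second path gives mass at most $p(C_j)$ to $\{C'_j=C_j\}$. This cancels the denominator. Applying Lemma 16(a) to the remaining steps of the first path proves the claim.

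Since $\sum_Cp(C)e^{-\tau p(C)/2}\le d/\tau$, the third bound gives
$$\nu_j(\mathcal G^c)\le\frac{15}\tau\,n^{1/20}\cdot\frac{2(J+1)d}\tau.$$
Use Cauchy–Schwarz on $\mathcal G$, and Hölder's inequality with exponents $(4,4,2)$ on $\mathcal G^c$. This yields
$$\operatorname{Var}\hat q(h)\lesssim(J+1)^3\|h\|_4^2\cdot\frac{1+n^{1/20}\sqrt{d/n}}n.$$
The last fraction is at most $2/n$ if $d\le n^{2/3}$, and at most $2n^{-1/3}d^2/n^2$ otherwise.

For a random probe, average $\hat q$ over the law of the probe, always using the same stream. The average exists because $\|\hat q\|\le f_*n^{1/40}$. Minkowski's inequality and $\mathbb E(J+1)^3<\infty$ give (a) and (b). ∎

## Appendix C. Proofs of the Upper Bounds

We use independent streams of total duration at most $3n/8$. They can be generated from $n$ records except with probability $e^{-cn}$, for an absolute $c>0$, in which case we output zero. We also project each final estimate onto a known interval containing its target: $[-f_*,f_*]$ or $[0,\log a]$. The exceptional event is then absorbed by the $n^{-1/2}$ terms.

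**Proof of Theorem 11.** By Proposition 13, $g$ is $d$-probeable. Use $\hat q(1)$ from Proposition 14. ∎

**Proof of Theorem 10.** If $d>n\log n$, the bound is trivial, so assume $d\le n\log n$. Adjoin $\mathbf 1\{\kappa>0\}$ to $B$. This leaves $H_{wp}(A\mid B)$ unchanged and at most doubles $b$. Under $wp$, the cells of a statistic $S$ have probabilities $p_S\,\mathbb E_p[w\mid S]$. Therefore
$$H_{wp}(A\mid B)=\mathbb E_p[wh]+\mathbb E_p\Big[w\log\frac{\mathbb E_p[w\mid B]}{\mathbb E_p[w\mid A,B]}\Big],\qquad h:=\log\frac{p_B}{p_{(A,B)}}.$$
Where $w>0$, both conditional expectations lie in $[\epsilon,1/\epsilon]$. We may thus replace the logarithm of each by a smooth function on $\mathbb R$. Theorem 11 estimates the second term with error $O((d+ab)/(n\log n)+n^{-1/2})$.

It remains to estimate $\mathbb E_p[wh]$. Since $h=-\log p(A\mid B)$, we have
$$h\ge0,\qquad p(h>t)\le ae^{-t},\qquad\|h\|_4\lesssim\log a.\tag{6}$$

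*Estimating $h$.* Use a stream of duration $2\tau$, with $\tau=n/16$ and $L=\lceil(\log n)/100\rceil$. For a cell $C$, let $\lambda=\tau p(C)$, let $N$ be its count during $[0,\tau]$, and let $T$ be its first arrival time. Write $\mathrm{Har}(N)=\sum_{j=1}^N1/j$ and put
$$\hat\ell_C=-\mathrm{Har}(N)+\mathbf 1\{N=0\}\sum_lQ_l\log\min\{T/\tau,\ 1+l/L\}.$$
For $N\ge1$ we have $\mathbb E[\log(T/\tau)\mid N]=-\mathrm{Har}(N)$. Since $\sum_lQ_l=1$ and $T/\tau\sim\mathrm{Exp}(\lambda)$,
$$\mathbb E\hat\ell_C=\sum_lQ_l\,\mathbb E\log\min\{T/\tau,1+l/L\}=c_0-\log\lambda-\int_\lambda^\infty R(s)\frac{ds}s.$$
Here $c_0$ is an absolute constant and $R(s)=e^{-s}Q(e^{-s/L})$. Lemma 15(a) gives $0\le R(s)\le\min\{1,1/(Ls)\}$.

Let $\hat h(v)$ be $\hat\ell$ at the $(A,B)$-cell of $v$ minus $\hat\ell$ at its $B$-cell. Its mean is
$$\bar h=\int_{\tau p_{(A,B)}}^{\tau p_B}(1-R(s))\frac{ds}s.$$
Hence
$$0\le\bar h\le h,\qquad\|h-\bar h\|_1\le\mathbb E_p\frac1{L\tau p_{(A,B)}}\lesssim\frac{ab}{n\log n}.\tag{7}$$

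The second summand of $\hat\ell_C$ has absolute value at most $e^{3L}\mathbf 1\{N=0\}$, and $e^{3L}\lesssim n^{0.03}$. The Poisson Poincaré inequality gives $\operatorname{Var}\mathrm{Har}(N)\le\lambda\,\mathbb E(N+1)^{-2}\le2/\lambda$.

Moreover, $\mathrm{Har}(N)=\mathbb E[-\log\min\{T/\tau,1\}\mid N]$ is a conditional expectation of a $1$-Lipschitz function of $\log T$. The centered law of $\log T$ does not depend on $\lambda$. So the fourth central moment of $\mathrm{Har}(N)$ is bounded. Summing over the cells of either statistic, and using (6) and (7), we obtain
$$\sum_Cp(C)^2\operatorname{Var}\hat\ell_C\lesssim\frac1n+\frac{n^{0.06}ab}{n^2},\qquad\mathbb E\|\hat h\|_4^4\lesssim\log^4a+n^{0.12}\min\{1,ab/n\}.\tag{8}$$

*The estimator.* Apply Proposition 14 to $w$ on an independent stream, write $\mathbb E\hat q=\bar wp$, and use $\hat q(\hat h)$. Its deviation from $\mathbb E_p[wh]$ is
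$$\big(\hat q(\hat h)-\mathbb E_p[\bar w\hat h]\big)+\mathbb E_p[\bar w(\hat h-\bar h)]+\mathbb E_p[\bar w(\bar h-h)]+\mathbb E_p[(\bar w-w)h].$$

For the first term, condition on $\hat h$. By Proposition 14(b) and (8), its second moment is at most a constant times
$$\big(\log^2a+n^{0.06}\min\{1,ab/n\}^{1/2}\big)\big(n^{-1}+n^{-1/3}\delta^2\log^2n\big).$$
Treating $ab\le n^{2/3}$ and $ab>n^{2/3}$ separately, this is $O\big(\log^2a/n+\delta^2\log^2a+(ab/(n\log n))^2\big)$.

The second term is a difference of two sums. Each has independent centered summands $\hat\ell_C-\mathbb E\hat\ell_C$, with coefficients $O(p(C))$. By (8) and the arithmetic–geometric mean inequality, its variance is $O\big(1/n+(ab/(n\log n))^2\big)$.

The third term is $O(ab/(n\log n))$ by (7).

For the fourth, put $t=\log(a/\delta)\ge\log2$. Proposition 14(a) and (6) give
$$|\mathbb E_p[(\bar w-w)h]|\le t\,\|\bar w-w\|_1+2f_*\,\mathbb E_p(h-t)_+\lesssim\delta t+ae^{-t}\lesssim\delta\log\frac a\delta.\qquad∎$$

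**Upper bounds in Theorem 5 and Proposition 9.** The weight in Example 3(a) has width at most $md$. By (1), apply Theorem 10 with $(A,B)=(Y,X)$ for $H_c$, and with $(A,B)=(X,Y)$ for $I_f$. For the term $H(Y)$ in $I_c$, take $w=1$, $A=Y$ and $B$ constant. For the front door, use Example 3(c) and $(A,B)=(Y,X')$. ∎

## Appendix D. Proofs of the Lower Bounds

**Lemma 17 (Indistinguishable Cells).** Fix probability vectors $\pi^+,\pi^-$ on a finite set $\mathcal O$, let $\pi^0$ be their average, and fix $0<c_1\le1/100$. Let $n\to\infty$, $L=\lceil\log n\rceil$ and $\sqrt n/2\le D\le n\log n$. There are two priors on i.i.d. pairs $(s_u,\pi_u)$, $u=1,\dots,D$, with
$$s_u\in\{0\}\cup[c_1/(nL),\,c_1L/n],\qquad\pi_u\in\{\pi^+,\pi^-,\pi^0\},$$
that have the following properties.

(a) Both give $\sum_us_u$ the same mean $\gamma$, where $\gamma\asymp D/(n\log n)$ and $\gamma\le c_1D/(n\log n)$.

(b) Draw independent Poisson counts with means $2ns_u\pi_u(o)$. Their mixture laws under the two priors are at total variation distance $o(1)$.

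(c) Let $\Phi(s,\pi)=s\psi(\pi)+\zeta(s)r(\pi)$, where $r$ is affine and $|\Phi|\lesssim s\log n$. Under either prior, $\sum_u\Phi(s_u,\pi_u)$ is within $\gamma n^{-1/5}$ of its mean with probability $1-o(1)$. For some $\gamma'\in[\gamma/9,\gamma]$, the two means differ by
$$\gamma'\big(\tfrac12\psi(\pi^+)+\tfrac12\psi(\pi^-)-\psi(\pi^0)\big).$$

**Proof.** By the extremal property of Chebyshev polynomials, every polynomial $F$ of degree at most $L$ satisfies
$$|F(0)|\le T_L\Big(\frac{L^2+1}{L^2-1}\Big)\max_{[L^{-2},1]}|F|,\qquad T_L\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9.$$
The Hahn–Banach theorem gives a signed measure $\sigma=\sigma^+-\sigma^-$ on $[L^{-2},1]$ with $1\le\|\sigma\|\le9$ and $\int F\,d\sigma=F(0)$ for all such $F$.

Let $\nu_0$ be the point mass at $\pi^0$, and let $\nu_1$ be uniform on $\pi^\pm$. Under prior $i\in\{0,1\}$, draw $(x,\pi)$ from
$$\frac1{9L^2x}\big(\sigma^+\otimes\nu_i+\sigma^-\otimes\nu_{1-i}\big).$$
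This measure has mass at most one, and we put the remaining mass at $(0,\pi^0)$. Set $s=c_1Lx/n$. Then (a) holds with $\gamma=c_1\|\sigma\|D/(9nL)$.

The priors differ by $(9L^2x)^{-1}\sigma\otimes(\nu_1-\nu_0)$, and $\nu_1-\nu_0$ annihilates affine functions. This gives the difference of means in (c), with $\gamma'=\gamma/\|\sigma\|$. The variance of the sum is $O(\gamma L^3/n)=O(\gamma^2L^4/D)$. Chebyshev's inequality completes (c).

For (b), put $\Lambda=2c_1L$. The total count $j$ of one cell is $\mathrm{Poi}(\Lambda x)$, and given $j$ its counts are multinomial with parameter $\pi$. For $j\le1$ the multinomial probabilities are affine in $\pi$, so they contribute no difference. The $\ell_1$ distance for one cell is thus at most
$$\frac2{9L^2}\sum_{j\ge2}\frac{\Lambda^j}{j!}\Big|\int e^{-\Lambda x}x^{j-1}d\sigma\Big|\le2\sum_{t>L}\frac{(2\Lambda)^t}{t!}\le2\sum_{t>L}(4ec_1)^t\lesssim n^{-2}.$$
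In the first inequality we expanded the exponential and used $\int x^t\,d\sigma=0$ for $1\le t\le L$. Summing over the $D$ cells proves (b). ∎

To apply the lemma, add a cell $u=0$ with mass $s_0=1-\gamma$ and a fixed vector $\pi_0$. Normalize $s_u\pi_u(o)$ to a distribution. With probability $1-o(1)$, the normalizing factor is $1+O(\gamma n^{-1/5})$.

Given their number, the Poisson records in random order are i.i.d. from this distribution. There are at least $n$ of them with probability $1-o(1)$. Suppose that a target lies, with probability $1-o(1)$ under the respective priors, in two sets at distance $\Delta$. Then every estimator has worst-case error $\gtrsim\Delta$, since otherwise it would give a test contradicting (b).

**Lower bounds in Theorem 5.** Label as $1$ a treatment value with $\rho_1:=\rho(1)>0$. For $I_f$ we also have $\rho_1<1$. Give the other $m-1$ values equal propensities and the same outcome law. They can then be merged into one value $0$ without changing the targets or the information in the data.

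Put $\alpha=\epsilon$ and $\beta=1/m$. Every propensity $p(X=1\mid z)\in[\alpha,\beta]$ is allowed. Every joint law with such propensities and the permitted alphabets is entailed by an SCM in $\mathcal B(k,d)$.

Let $\mathcal H_k(\theta)$ be the entropy of the law that puts mass $1-\theta$ on $0$ and spreads $\theta$ evenly over $\{1,\dots,k-1\}$. Then
$$\mathcal H_k'(\theta)=\log\frac{(k-1)(1-\theta)}\theta.$$
We prove the three terms separately.

*The $n^{-1/2}$ term.* Let $Z$ be constant, and fix $p(X=1)=\eta\in[\alpha,\beta]$ with $\eta\ne\rho_1$. Let $Y$ have the law just described when $X=1$, and let $Y=0$ otherwise. Then
$$H_c=\rho_1\mathcal H_k(\theta),\qquad I_c=\mathcal H_k(\eta\theta)-H_c,\qquad I_f=\mathcal H_k(\rho_1\theta)-H_c.$$
For $\theta\le1/2$, the derivative of $I_c$ is $(\eta-\rho_1)\log((k-1)/\theta)+O(1)$. That of $I_f$ is at least $\rho_1\log(1/\rho_1)$. For a small constant $\theta_0$, the three derivatives on $[\theta_0,2\theta_0]$ therefore have magnitudes $\gtrsim\log k$, $\gtrsim\log k$ and $\gtrsim1$.

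The parameters $\theta_0$ and $\theta_0(1+n^{-1/2})$ give laws at Kullback–Leibler divergence $O(1/n)$. Le Cam's two-point method yields the last terms of (2) and (3).

These terms dominate when $n$ is bounded. They also dominate the first terms when $k<\sqrt n$, and the middle terms when $d<\sqrt n$. So below we assume that $n$ is large, and that $k\ge\sqrt n$ or $d\ge\sqrt n$, respectively.

*The outcome term.* Keep $Z$ constant. Apply Lemma 17 with $D=k-1$, the cell index as $Y$, and $o$ as $X$. Identify each vector $\pi$ with its probability of $X=1$. Take $\pi^+=\alpha$ and $\pi^-=\beta$, and give the extra cell the vector $\pi^0$. The propensity $p(X=1)$ always lies in $[\alpha,\beta]$. By (c), it equals $\pi^0+O(\gamma n^{-1/5})$ with probability $1-o(1)$.

Put
$$r_1(\pi)=\frac\pi{\pi^0},\qquad r_0(\pi)=\frac{1-\pi}{1-\pi^0},\qquad\bar r=\rho_1r_1+(1-\rho_1)r_0.$$
Consider the law of $Y$ without intervention, under $do(X=1)$, under $do(X=0)$ and under $do(X=X')$. Up to entrywise factors $1+O(\gamma n^{-1/5})$, these four laws are $s_yr(\pi_y)$ with $r=1,r_1,r_0,\bar r$. Dropping the factors changes each entropy by $O(\gamma n^{-1/5}\log k)=o(\gamma)$.

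With $\varphi(t)=-t\log t$, we have $\varphi(sr)=s\varphi(r)+\varphi(s)r$. So (c) applies to each entropy, and the extra cell contributes equally under both priors. The functions $\psi$ are as follows.

- For $H(Y)$, $\psi=0$.
- For $H_c$, $\psi=\rho_1\varphi(r_1)+(1-\rho_1)\varphi(r_0)$, which is strictly concave.
- For $I_f$, $\psi=\varphi(\bar r)-\rho_1\varphi(r_1)-(1-\rho_1)\varphi(r_0)$, which vanishes at $\pi^0$ and is positive at $\pi^\pm$.

Hence each of $H_c$, $I_c$ and $I_f$ is separated by $\gtrsim\gamma\asymp k/(n\log n)$.

*The confounder term.* Apply Lemma 17 with $D=d-1$, the cell index as $Z$, and $o=(X,\tilde Y)\in\{0,1\}^2$. Under $\pi^+$, let $X\sim\mathrm{Bern}(\alpha)$ and $\tilde Y=X$. Under $\pi^-$, let $X\sim\mathrm{Bern}(\beta)$ and $\tilde Y=0$. Give the extra cell the vector $\pi^-$. All propensities lie in $[\alpha,\beta]$. Put
$$\theta=\sum_zp(z)\,p(\tilde Y=1\mid X=1,z),\qquad t=p(\tilde Y=1).$$
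The function $\psi(\pi)=\pi(\tilde Y=1\mid X=1)$ equals $1$ at $\pi^+$, $0$ at $\pi^-$, and $\alpha/(\alpha+\beta)<1/2$ at $\pi^0$. By (c), with probability $1-o(1)$, the values of $\theta$ under the two priors are at most $2\gamma$ and are separated by $\gtrsim\gamma$. Under both priors, $t=\alpha\gamma/2+O(\gamma n^{-1/5})$.

For $H_c$ and $I_c$, let $Y=0$ if $\tilde Y=0$, and let $Y$ be uniform on $\{1,\dots,k-1\}$ otherwise. This is a known randomization of the data, so (b) persists. We have $H_c=\rho_1\mathcal H_k(\theta)$, and $\mathcal H'_k\gtrsim\log(k/\gamma)$ on $(0,2\gamma]$. Thus $H_c$ is separated by
$$\gtrsim\gamma\log(k/\gamma)\gtrsim\delta\log(k/\delta).$$
The entropy $H(Y)=\mathcal H_k(t)$ varies by only $o(\gamma\log(k/\gamma))$, so the same holds for $I_c$.

For $I_f$, let $Y=\tilde Y$ if $X=1$, and let $Y=1$ otherwise. Then
$$I_f=\mathcal H_2(1-\rho_1+\rho_1\theta)-\rho_1\mathcal H_2(\theta),\qquad\frac{dI_f}{d\theta}=\rho_1\log\frac{\rho_1\theta}{1-\rho_1+\rho_1\theta}.$$
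For small enough $c_1$, this derivative is negative and has magnitude $\gtrsim\log(2/\gamma)$ on $(0,2\gamma]$. So $I_f$ is separated by $\gtrsim\delta\log(2/\delta)$. ∎

**Lower bound in Proposition 9.** Every law of $(X,Z,Y)$ is entailed by a front-door SCM: let $X$ copy the hidden variable. With $Z$ constant and $X$ a fair bit independent of $Y$, we have $H_c=H(Y)$. Wu and Yang (2016) showed that the minimax error for Shannon entropy is
$$\gtrsim\min\Big\{1,\frac k{n\log k}\Big\}+\frac{\log k}{\sqrt n}.$$
Since $k\le n\log n$, this gives the first and last terms of (2).

For the middle term, label the treatments so that $\rho(0)>0$. Use the observational laws from the confounder term for $H_c$ above, and write $\eta=p(X=1)\in[\epsilon,1/2]$. The front-door formula gives
$$H_c=\rho(1)\,\mathcal H_k(t)+\rho(0)\,\mathcal H_k\Big(\frac\eta{1-\eta}(\theta-t)\Big).$$
By Lemma 17(c), with probability $1-o(1)$, both $\eta$ and $t$ are within $O(\gamma n^{-1/5})$ of values common to the two priors. The argument of the second entropy is therefore at most $2\gamma$ and separated by $\gtrsim\gamma$. As before, $H_c$ is separated by $\gtrsim\delta\log(k/\delta)$. ∎
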